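# The Price of Learning a Harmonizable Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine, up to absolute constants, what it costs to learn an arbitrary harmonizable kernel from one noisy realization of a Gaussian process on a $d$-dimensional grid of side $n$. The cost is governed by the mass $\delta$ that the spectral measure places on *dust*: $d$-dimensional sets that meet every rectifiable curve in zero length. Firstly, we construct one prior and one polynomial-time algorithm whose log-loss and squared error exceed those of the true kernel by $O(\delta)+o(1)$ per observation. Nothing is assumed about the spectral measure. Secondly, we show that no method improves on the order $\delta$. For the log-loss this remains true with $o(\log n)$ independent realizations, whereas the cost disappears with $\gg\log n$ of them. As a consequence, spectra carried by graphs with prescribed moduli of continuity can be learned from one realization if and only if the modulus is Lipschitz in at least one coordinate direction. Finally, we show that the whole per-observation advantage of harmonizable over stationary kernels lies in the singular continuous part of the spectrum.

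## 1 Introduction

The predictions of a Gaussian process (GP) depend on its kernel, and much work has gone into kernel families flexible enough to replace design by hand. Such a family is usually justified by a density theorem, which says that some member is close to any given kernel. That member must still be found, and a time series or a spatial survey provides a single realization in which to find it. We ask whether *any* method can do as well as every kernel with a spectral representation, stationary or not, when it has to learn the kernel from the data.

**Related work**

Wilson and Adams (2013) built flexible stationary kernels from Bochner's theorem. Kom Samo and Roberts (2015) extended the programme to *harmonizable* kernels,

$$k(x,y)=\int e^{2\pi i(\omega_1^Tx-\omega_2^Ty)}\,\mu(d\omega_1,d\omega_2),\tag{1}$$

where $\mu$ is a complex measure of finite total variation $\|\mu\|$. From a pointwise density theorem they concluded that their *generalized spectral kernels* can match any hand-crafted kernel of practical interest. Their proof treats the absolutely continuous and atomic parts of $\mu$, and sets aside the singular continuous part. Further families are due to Remes et al. (2017), Ton et al. (2018), Shen et al. (2019) and Jawaid et al. (2026). The guarantees in this line of work concern approximation of a known kernel.

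Estimation from one realization has been studied under structural assumptions. Lii and Rosenblatt (2002) obtained consistent estimates when $\mu$ is carried by straight lines, and later (2006) estimated unknown lines parallel to the diagonal. Napolitano (2012) studied curved supports and the limitations of periodogram methods when the curves are unknown. Olhede (2011) assumed a sparse ambiguity function. We know of no published result that covers the whole class (1).

Our contribution is a pair of matching bounds for that class, in every dimension. The obstruction to learning is a canonical piece of the singular continuous spectrum. Everything else can be learned in polynomial time, including many unrectifiable spectra when $d\ge2$. The kernels in our lower bound are limits of generalized spectral kernels with positive weights, so the obstruction already occurs in the closure of that family.

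Section 2.1 gives the background, section 2.2 the method and its guarantee, and section 2.3 the converse. Section 3 contains examples and section 4 concludes. The longer proofs are in the appendix.

## 2 Spectral Polygon Kernels

### 2.1 Intuition and Background

Fix $d\ge1$, and let $N=n^d$. Kernels are real-valued and defined on $\mathbb Z^d$, so $\mu$ lives on the torus $\mathbb T^{2d}=(\mathbb R/\mathbb Z)^{2d}$ and is determined by $k$. A *realization* is

$$Y=f+\varepsilon\in\mathbb R^N,\qquad f\sim\mathcal N(0,K),\quad \varepsilon\sim\mathcal N(0,I),$$

where $K$ is the Gram matrix of $k$ on $\{1,\dots,n\}^d$, and $f,\varepsilon$ are independent. Write $p_k$ for the density of $Y$, and $S_k=K(I+K)^{-1}$.

We use two losses. Given $r=r_n$ independent realizations, a forecasting method is a probability density $q=q_n$ on $\mathbb R^{rN}$. Its *regret*

$$R_n(k,q)=\frac1{rN}\,\mathrm{KL}\big(p_k^{\otimes r}\,\|\,q\big)$$

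is its average excess log-loss over the true GP when the observations are predicted one at a time. For regression, the excess squared error of an estimator $\hat f(Y)$ over the true posterior mean is $E\|\hat f-S_kY\|^2$.

The following heuristic explains the results. The data see $\mu$ at resolution $1/n$, as an $N\times N$ matrix. A piece of $\mu$ of dimension $\alpha$ occupies $n^\alpha$ entries of size $n^{d-\alpha}$. If $\alpha<d$ its rank is $o(N)$, and if $\alpha>d$ its sum of squares is $o(N)$. When $\alpha=d$, there are about $N$ entries of order one. They are worth order $N$ in log-likelihood, but listing their positions can take $N\log n$ bits. The list shrinks to $o(N)$ bits if the entries line up along curves, because a Lipschitz curve is differentiable almost everywhere. These curves need not fit together into a surface.

Let $\mathcal H^d$ denote Hausdorff measure. We call a set *purely unrectifiable* if it meets every rectifiable **curve** in zero length, whatever the value of $d$.

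**Definition 1.** A Borel set $E\subset\mathbb T^{2d}$ is *critical* for $k$ if $\mathcal H^d(E)<\infty$ and both marginals on $\mathbb T^d$ of $|\mu|$ restricted to $E$ are absolutely continuous. A purely unrectifiable critical set is called *dust*. The *dust mass* of $k$ is

$$\delta(k)=\sup\{|\mu|(E):E\text{ is dust}\}.$$

To find curves inside an arbitrary measure we use the following theorem (Rudin, 1980, Th. 9.4.4). Decompositions of this kind were applied to families of curves by Bate (2015) and by Alberti and Marchese (2016).

**Theorem 2** (Glicksberg–König–Seever). *Let $\mathcal M$ be a nonempty, convex, weak-star compact set of probability measures on a compact metric space. For every finite positive measure $\lambda$ there are $\rho\in\mathcal M$ and a Borel set $O$, null for every member of $\mathcal M$, such that $\lambda|_{O^c}\ll\rho$.*

### 2.2 Learnable Kernels

Distances between frequencies are taken in the maximum norm. A *hyperparameter* $\theta=(T,j,L,U)$ consists of positive integers $T,j,L$ with $L\ge2j$, and a finite union $U=-U\subset\mathbb T^d$ of open boxes with rational corners. Put

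$$b=L^{d+1},\qquad \ell=\lceil n/L\rceil,\qquad m=\lfloor\sqrt L\rfloor\, n^{d-1}.$$

A *polygon* is a 2-Lipschitz curve $z=(z_1,z_2):[0,1]\to\mathbb R^d\times\mathbb R^d$ with the following structure.

- It starts in $[0,1]^{2d}$, is linear on each of $\ell$ equal subintervals, and has its vertices in $(bn)^{-1}\mathbb Z^{2d}$.
- One designated coordinate of $z_1$ and one of $z_2$ are monotone, with speed at least $1/(2j)$.
- Each edge carries a phase $\zeta\in\{\pm1,\pm i\}$.

Let $\mathcal P$ be the finite set of polygons. Let $A_z$ be the real symmetric part of the $N\times N$ matrix with entries

$$\int_0^1\zeta(s)\,e^{2\pi i(z_1(s)^Tx-z_2(s)^Ty)}\,ds.$$

Each edge contributes a modulated sinc function, with separate input scales for $x$ and $y$.

Divide $\mathbb T^d$ into $N$ half-open cubes of side $1/n$, called *cells*, and put $e_\omega=N^{-1/2}(e^{2\pi i\omega^Tx})_x$. As $a$ runs over the cell centres, the vectors $e_a$ form an orthonormal basis. The projection $\Pi=\sum_{a\notin U}e_ae_a^*$ is real.

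**Definition 3.** The *spectral polygon kernel* with index $c=(n,\theta,z^1,\dots,z^m)$ is the $n$-periodic kernel with Gram matrix

$$K_c=(\Pi B\Pi)_++T(I-\Pi),\qquad B=\frac{2j}m\sum_{i=1}^mA_{z^i},\tag{2}$$

where $(\cdot)_+$ is the positive part of a symmetric matrix. Its prior weight is

$$\pi(c)=\frac{\pi_0(\theta)}{n(n+1)}\,|\mathcal P|^{-m},$$

where $\pi_0(\theta)>0$ is a fixed, easily computed probability on hyperparameters. We write $q_\pi=\sum_c\pi(c)p_c^{\otimes r}$ for the marginal likelihood.

**Algorithm:** Given one realization $Y$, do the following for every $\theta$ whose binary description has at most $\log_2\log_2n$ bits, and for one default $\theta$.

1. Minimize $\|\Pi(YY^T-I)\Pi-B\|_F^2$, to additive accuracy 1, over
$$\mathcal F=\big\{B\in2j\,\mathrm{conv}\{A_z:z\in\mathcal P\}:\ -bI\preceq B\preceq bI\big\}.$$
2. Draw $m$ polygons independently from the resulting convex combination, and form (2).

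Return the candidate $\hat c$ with the largest value of $\pi(c)^2p_c(Y)$.

Polygons are the source-to-sink routes of a directed acyclic graph of size polynomial in $n$, and $A_z$ is additive over edges. Convex combinations of polygons are therefore represented by unit flows. Step 1 is a semidefinite program of polynomial size, and step 2 consists of random walks along the flow. For fixed $d$ the algorithm uses polynomially many real operations.

**Theorem 4.** *For every harmonizable kernel $k$:*

*(a) $\limsup_nR_n(k,q_\pi)\le\delta(k)/2$, for every sequence $r_n\ge1$;*

*(b) $\displaystyle\limsup_n\frac1N\,E\log\frac{p_k(Y)}{\pi(\hat c)^2\,p_{\hat c}(Y)}\le\delta(k)/2$;*

*(c) $\limsup_nN^{-1}E\|S_{\hat c}Y-S_kY\|^2\le4\delta(k)$ and $\limsup_nN^{-1}E\|S_{\hat c}-S_k\|_F^2\le4\delta(k)$.*

*Proof.* Sketch: Frequencies of very large variance are confined to $U$. The remaining spectrum splits into dust, a negligible part and a mixture of curves. The mixture is approximated by sampled polygons that take $o(N)$ bits to describe. Dust is asymptotically orthogonal to $\mathcal F$, so it does not disturb the fit. See Appendix A for the full proof. ∎

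**Remarks:** Searching a graph of short segments for a curve is an idea used by Arias-Castro et al. (2006) and Candès et al. (2008). Step 2 is Maurey's sampling method (Pisier, 1981). The selection rule and the passage from (b) to (c) adapt Barron and Cover (1991).

### 2.3 Unlearnable Kernels

The converse uses the nonstationary Fourier features of Kom Samo and Roberts,

$$\Psi_{\omega_1,\omega_2}(x)=\begin{pmatrix}\cos2\pi\omega_1^Tx+\cos2\pi\omega_2^Tx\\ \sin2\pi\omega_1^Tx+\sin2\pi\omega_2^Tx\end{pmatrix}.$$

Let $1/\delta$ be a positive integer and $D=[0,\delta/4)\times[0,1)^{d-1}$. For a Borel map $F:D\to\mathbb R^d$, define

$$k_F(x,y)=2\int_D\Psi_{\omega,F(\omega)}(x)^T\,\Psi_{\omega,F(\omega)}(y)\,d\omega.$$

A *modulus* is a nonzero, continuous, concave, nondecreasing function $\varpi$ with $\varpi(0)=0$.

**Theorem 5.** *Every $k_F$ has dust mass at most $\delta$, and the following hold.*

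*(a) If $r_n=o(\log n)$, then for every forecasting method $q$ there is an $F$ with*
$$\limsup_nR_n(k_F,q)\ge\frac\delta4\log\frac43.$$

*(b) For every sequence of estimators $\hat f$ based on one realization, there is an $F$ with*
$$\limsup_nN^{-1}E\|\hat f-S_{k_F}Y\|^2\ge\delta/6.$$

*(c) Let $r_n=1$, and let $\varpi$ be a modulus with $\varpi(t)/t\to\infty$ as $t\to0$. In (a) and (b) we may require that $F$ have modulus $t+\varpi(t)$ on each of countably many sets that cover almost all of $D$.*

*Proof.* See Appendix B. ∎

The map $F$ does not depend on $n$. For $1\le r_n=o(\log n)$, the two theorems give

$$0.07\,\delta\ \le\ \inf_q\ \sup_{k:\,\delta(k)\le\delta}\ \limsup_n R_n(k,q)\ \le\ 0.5\,\delta .$$

The order $\log n$ is sharp, as it is in sparse covariance estimation (Bickel and Levina, 2008).

**Proposition 6.** *There is a prior on kernels whose regret tends to zero for every harmonizable $k$ whenever $r_n/\log n\to\infty$.*

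*Proof.* See Appendix C. ∎

## 3 Examples

**Spectra on graphs:** Let $F:[0,1]^d\to\mathbb R^d$ be Borel, and Lipschitz along every line parallel to one coordinate axis. Then the graph of $F$, taken modulo 1, carries no dust.

Indeed, let $E$ be dust. Above each such line the graph is a rectifiable curve, so $\{\omega:(\omega,F(\omega))\in E\}$ meets the line in a null set. By Fubini's theorem this set is Lebesgue-null. Since $E$ is critical, its intersection with the graph has no mass.

No regularity is needed in the other $d-1$ directions, so the graph may be far from rectifiable. This gives an exact criterion.

**Corollary 7.** *Fix moduli $\varpi_1,\dots,\varpi_d$. Consider the kernels whose spectral measure is carried by countably many graphs $\omega_2=F(\omega_1)$ or $\omega_1=F(\omega_2)$, where each $F$ has modulus $O(\varpi_i)$ in its $i$-th variable. Some method has vanishing regret from one realization on this whole class if and only if $\varpi_i(t)=O(t)$ for at least one $i$. The same criterion holds for regression.*

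*Proof.* Sufficiency follows from the preceding observation and Th. 4. Otherwise concavity gives $\varpi(t)/t\to\infty$ for $\varpi=\min_i\varpi_i$. Apply Th. 5(c), extending $F$ from each piece to the cube by McShane's theorem. ∎

**Rectifiable spectra:** A critical set gives no mass to $\mathcal H^d$-null subsets, because their projections are Lebesgue-null. By Fubini's theorem, a purely unrectifiable subset of a $d$-dimensional $C^1$ manifold is $\mathcal H^d$-null. Hence $\delta(k)=0$ whenever $\mu$ is carried by a countably $d$-rectifiable set. This covers all stationary kernels, and the almost periodic and Doppler models of Lii and Rosenblatt with the lines unknown.

**The value of nonstationarity:** Let $\chi(k)$ be the supremum of $|\mu|(E)$ over critical sets $E$ that avoid the diagonal $\omega_1=\omega_2$.

**Proposition 8.** *There is a prior on stationary kernels whose regret satisfies $\limsup_nR_n\le\chi(k)/2$ for every harmonizable $k$.*

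*Proof.* See Appendix C. ∎

The restriction of $\mu$ to a critical set is singular and has no atoms. So if $\mu$ is absolutely continuous plus atomic, then $\chi(k)=0$ and stationary kernels do as well per observation. On growing windows, only the singular continuous spectrum makes nonstationarity worthwhile at this order.

## 4 Conclusion

One polynomial-time method matches every harmonizable kernel that has no dust. For the remaining kernels, the unavoidable worst-case loss is proportional to the dust mass.

These statements are asymptotic and come with no rate. They assume gridded inputs and a known noise level. The degree of the polynomial grows with $d$, and we have not implemented the algorithm. The lower bound is a statement about classes: any one kernel with dust is matched by a method that knows it in advance.

# Appendix

Constants $C$ depend only on $d$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms, and $\langle A,B\rangle=\operatorname{tr}A^TB$. Taking the real symmetric part increases none of these norms. We use $\|A\|_1\le\sqrt N\|A\|_F$ and $\|A\|_F^2\le\|A\|\,\|A\|_1$. Differentiation and the usual bound on the Dirichlet kernel give

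$$\|e_\omega-e_{\omega'}\|\le Cn|\omega-\omega'|,\qquad\sum_{a:\,|a-\omega|>t}|e_a^*e_\omega|^2\le\frac C{nt}.\tag{3}$$

For a complex measure $\beta$ on $\mathbb T^{2d}$, put

$$K[\beta]=N\int e_{\omega_1}e_{\omega_2}^*\,d\beta,\qquad \mathcal E_n(\beta)=N\sum_{Q,Q'}|\beta|(Q\times Q')^2,$$

where $Q,Q'$ run over cells. The *load* $\operatorname{ld}(\beta)$ is $N$ times the largest mass that either marginal of $|\beta|$ gives to a cell. Thus $\mathcal E_n(\beta)\le\operatorname{ld}(\beta)\|\beta\|$.

**Lemma 9.** *$\|K[\beta]\|_1\le N\|\beta\|$, $\ \|K[\beta]\|\le C\operatorname{ld}(\beta)$, and $\|K[\beta]\|_F^2\le CN\mathcal E_n(\beta)$.*

*Proof.* The first bound is the triangle inequality. For the others we use the large sieve inequality: a trigonometric polynomial $P$ on $\mathbb T^s$ with frequencies in $[-n,n]^s$ satisfies $\sum\sup|P|^2\le C_sn^s\int|P|^2$, the sum and suprema being over the grid cubes of side $1/n$.

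For a unit vector $u$ this gives $N\int|u^*e_{\omega_i}|^2d|\beta|\le C\operatorname{ld}(\beta)$ for $i=1,2$. The second bound follows by Cauchy–Schwarz.

If $\|A\|_F=1$, then $\langle A,K[\beta]\rangle=\int P\,d\beta$ for a polynomial $P$ on $\mathbb T^{2d}$ of unit $L^2$ norm. Cauchy–Schwarz over the sets $Q\times Q'$ gives the third bound. ∎

## Appendix A: Proof of Th. 4

Each of $z_1,z_2$ spends time at most $4j/n$ in any cell. Each edge can be chosen in at most $4(4bL+1)^{2d}$ ways. Hence, for fixed $\theta$ and large $n$,

$$\|A_z\|\le\frac{CjN}n,\qquad\|A_z\|_F^2\le\frac{CjN^2}n,\qquad\log|\mathcal P|\le\frac{Cn\log L}L.\tag{4}$$

**Lemma 10** (Approximation away from dust). *Suppose that $K[\beta]$ is real symmetric for all $n$, that both marginals of $|\beta|$ have density at most $T$, and that $|\beta|$ vanishes on purely unrectifiable sets of finite $\mathcal H^d$ measure. For each $\epsilon>0$ there is a $j$ such that, for all large $L$ and all $n\ge n_0(L)$, some $B^\star\in\mathcal F$ satisfies $\|B^\star-K[\beta]\|_F^2\le\epsilon N$.*

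*Proof.* Put $\lambda=|\beta|$. Consider 1-Lipschitz curves $\gamma=(\gamma_1,\gamma_2):[0,1]\to\mathbb R^{2d}$ starting in $[0,1]^{2d}$.

- $\Gamma_0$ consists of those with some coordinate monotone at speed at least $1/2$.
- For $j\ge1$, $\Gamma_j$ consists of those for which each of $\gamma_1,\gamma_2$ has a coordinate monotone at speed at least $1/j$.

These families are compact in the uniform norm. For a probability $\mathsf P$ on one of them, let $\rho_{\mathsf P}$ be the law of $\gamma(s)$ modulo 1, where $\gamma\sim\mathsf P$ and $s$ is uniform. For each family, these laws form a convex weak-star compact set. Th. 2 gives probabilities $\mathsf P_j$ and Borel sets $O_j$ such that curves of $\Gamma_j$ spend no time in $O_j$, and $\lambda|_{O_j^c}\ll\rho_{\mathsf P_j}$. Put $O=\bigcap_{j\ge1}O_j$. We treat three parts of $\beta$ in turn.

**Case 1: the part on $O\cap O_0$.** Up to zero length, a rectifiable curve is covered by countably many regular $C^1$ arcs. Each such arc is locally a subarc of a member of $\Gamma_0$. So $O_0$ is purely unrectifiable.

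For $u>0$, the set where $\limsup_{t\to0}t^{-d}\lambda(\mathrm{Ball}(\omega,t))\ge u$ has finite $\mathcal H^d$ measure (Mattila, 1995, Th. 6.9). By hypothesis, this upper density therefore vanishes $\lambda$-almost everywhere on $O_0$. Since $N\lambda(Q\times Q')\le T$, dominated convergence gives $\mathcal E_n(\lambda|_{O\cap O_0})\to0$.

**Case 2: the part $\lambda'$ on $O\setminus O_0$.** Let $\gamma\in\Gamma_0$. For almost every $s$ with $\gamma(s)\in O$, we have $\gamma_1'(s)=0$ or $\gamma_2'(s)=0$. Otherwise, on a set of such times of positive measure, $\gamma$ would agree with a $C^1$ curve whose two halves both have nonzero derivative. A short arc around a density point, reparametrized linearly, would belong to some $\Gamma_j$ and spend positive time in $O_j$.

Fix $u>0$, and let $\Omega_n$ be the union of the cubes $Q\times Q'$ with $N\lambda'(Q\times Q')>u$. There are at most $T/u$ such cubes with a given $Q$, or with a given $Q'$. Moreover,

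$$\mathcal E_n(\lambda')\le u\|\lambda\|+T\lambda'(\Omega_n).\tag{5}$$

Fix $H\ge1$ and cut $[0,1]$ into intervals of length $H/n$, the last possibly shorter. Call an interval *flat* if $\gamma_1$ or $\gamma_2$ oscillates by less than $1/n$ on it. Almost every $s$ with $\gamma(s)\in O$ lies in a flat interval for all large $n$. On a flat interval, $\gamma$ meets at most $2^dT/u$ cubes of $\Omega_n$ and spends time at most $2/n$ in each.

The time that $\gamma$ spends in $O\cap\Omega_n$ thus has limit superior at most $2^{d+1}T/(uH)$. As $H$ is arbitrary, that time tends to zero. Hence $\rho_{\mathsf P_0}(O\cap\Omega_n)\to0$, and $\lambda'(\Omega_n)\to0$ by absolute continuity. Letting $u\to0$ in (5) gives $\mathcal E_n(\lambda')\to0$.

**Case 3: the part on $O^c$.** The families $\Gamma_j$ increase for $j\ge1$. Average finitely many $\mathsf P_i$ and truncate the Radon–Nikodym derivative. For any $\epsilon'>0$, this gives an integer $j$, a probability $\mathsf P$ on $\Gamma_j$ and a set $A\subset O^c$ with

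$$\lambda(O^c\setminus A)\le\epsilon'/T,\qquad\beta|_A=g\,\rho_{\mathsf P},\qquad|g|\le j.$$

Together with Cases 1 and 2, Lemma 9 gives $\|K[\beta]-K[\beta|_A]\|_F^2\le C\epsilon'N$ for large $n$.

For $\gamma\in\Gamma_j$, round the points $\gamma(i/\ell)$ down to the lattice and join them. Slopes change by at most $1/b\le1/(2j)$, so the resulting curve $z$ is admissible as a polygon. Let a bar denote averaging over each of the $\ell$ subintervals. Define $\tilde\beta$ as the $\mathsf P$-average of the image under $z$ of $\overline{g\circ\gamma}(s)\,ds$. Every complex number of modulus at most $j$ lies in $2j\,\mathrm{conv}\{\pm1,\pm i\}$. So the real symmetric part $B^\star$ of $K[\tilde\beta]$ lies in $2j\,\mathrm{conv}\{A_z\}$.

We have $n\int|\gamma-z|\le1/b+L\int|\gamma'-\overline{\gamma'}|$. Subinterval averages of a bounded function converge to it in $L^1$. Hence, by (3) and dominated convergence, for fixed $L$,

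$$\frac1N\|K[\beta|_A]-K[\tilde\beta]\|_1\le E_{\mathsf P}\int_0^1\Big(|g\circ\gamma-\overline{g\circ\gamma}|+Cjn|\gamma-z|\Big)ds\le\frac{Cj}b+o(1).$$

Passing from $\beta|_A$ to $\tilde\beta$ moves mass by at most $2L/n$, so $\operatorname{ld}(\tilde\beta)\le T(5L)^d$. Both matrices therefore have operator norm at most $CTL^d$. This is at most $b$ for large $L$, so $B^\star\in\mathcal F$. Multiplying the two norm bounds gives

$$\|K[\beta|_A]-K[\tilde\beta]\|_F^2\le N\big(CTj/L+o(1)\big).$$

Choose $\epsilon'$ small and then $L$ large. ∎

**Lemma 11** (Dust is orthogonal to polygons). *Suppose that both marginals of $|\beta|$ have density at most $T$ and that $\beta$ is carried by a purely unrectifiable set. For fixed $j$ and $L$, $\sup_{B\in\mathcal F}|\langle B,K[\beta]\rangle|=o(N)$.*

*Proof.* Since $B$ is real symmetric, we may symmetrize $\beta$ under $(\omega_1,\omega_2)\mapsto(-\omega_2,-\omega_1)$ and treat the real and imaginary parts of $K[\beta]$ separately. Since $\|B\|\le b$, we may also change $K[\beta]$ by a small multiple of $N$ in trace norm.

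So assume that $K[\beta]$ is real symmetric and that $\beta$ is carried by a compact purely unrectifiable set $E$. Replace $K[\beta]$ by $M=WK[\beta]W$, where $W=\operatorname{diag}(w(x/n))$, and $w\in C_c^\infty((0,1)^d)$ takes values in $[0,1]$ and is close to 1 in $L^2$.

The function $\phi(\omega)=e_{\omega_1}^*Me_{\omega_2}$ is bounded by $CT$. By Poisson summation, $|e_\xi^*We_{\xi'}|=O(n^{-d-1})$ uniformly over $|\xi-\xi'|\ge t>0$. Hence $\phi\to0$ uniformly outside the closed $t$-neighbourhood $E_t$ of $E$, and

$$|\langle A_z,M\rangle|\le N\int_0^1|\phi(z(s))|\,ds\le N\big(CT\cdot\mathrm{Leb}\{s:z(s)\in E_t\}+o(1)\big).$$

All polygons belong to the compact family of 2-Lipschitz curves that start in $[0,1]^{2d}$ and have a coordinate monotone at speed at least $1/(2j)$. On that family, the time spent in $E_t$ is upper semicontinuous and decreases to zero with $t$. By Dini's theorem it does so uniformly. ∎

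**Lemma 12.** *Let $B$ be real symmetric, $\Pi$ a real orthogonal projection, and $K_c=(\Pi B\Pi)_++T(I-\Pi)$. Then*

$$2\,\mathrm{KL}(p_k\|p_c)\le\|\Pi(K-B)\Pi\|_1+\frac{\operatorname{tr}(I-\Pi)K}T+\operatorname{rank}(I-\Pi)\log(1+T).$$

*Proof.* First let $\Pi=I$. Write $B=B_+-B_-$ and $R=(I+B_+)^{-1}-(I+K)^{-1}$, so that $\|R\|\le1$. Twice the sum of the divergences in both directions equals $\langle K-B_+,R\rangle$. Also

$$\langle B_-,R\rangle=\langle B_-,I-(I+K)^{-1}\rangle\ge0.$$

Hence $2\,\mathrm{KL}\le\langle K-B,R\rangle\le\|K-B\|_1$.

In general, write the formula for the Gaussian divergence in blocks along the ranges of $\Pi$ and $I-\Pi$. The Schur complement of the first block of $I+K$ dominates the identity, so its log-determinant may be dropped. The first block is bounded as above, and the second gives the last two terms. ∎

**Lemma 13.** *Let $W\sim\mathcal N(0,V)$ with $\operatorname{tr}(V-tI)_+\le\eta N$ and $\eta\le t$. Let $\mathcal B$ be a finite set of real symmetric matrices, and $H=\log(2|\mathcal B|)$. Then*

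$$E\sup_{B\in\mathrm{conv}\,\mathcal B,\ \|B\|\le b}|\langle B,WW^T-V\rangle|\le Ct\Big(\sqrt H\max_{\mathcal B}\|B\|_F+H\max_{\mathcal B}\|B\|\Big)+4bN\sqrt{t\eta}.$$

*Proof.* Write $W=W'+W''$, with independent Gaussian terms of covariances $V'=V-(V-tI)_+\preceq tI$ and $V''=(V-tI)_+$. The terms involving $W''$ contribute at most

$$b\,E\big(2\|W'\|\|W''\|+\|W''\|^2+\operatorname{tr}V''\big)\le4bN\sqrt{t\eta}.$$

Diagonalizing the quadratic form gives $\log E\exp(u\langle B,W'W'^T-V'\rangle)\le Cu^2t^2\|B\|_F^2$ for $|u|\le1/(4t\|B\|)$. The standard maximal inequality over $\pm\mathcal B$ bounds the remaining term. ∎

We now prove the theorem. Fix $k$ and $\epsilon\in(0,1/3)$.

**Step 1: choice of $T$, $j$ and $L$.** Since $k$ is real and symmetric, $|\mu|$ is invariant under negation and under exchange of $\omega_1$ and $\omega_2$. Let $\nu$ be its common marginal. Finite unions of dust are dust. So there is a countable union $E^\star$ of dust, invariant under both symmetries, with $|\mu|(E^\star)=\delta(k)$ and $|\mu|(E\setminus E^\star)=0$ for all dust $E$.

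Choose $T$ with $\|\mu\|(1+\log(1+T))/T\le\epsilon$. By Lebesgue's decomposition there is a Borel set $G=-G$ with $\nu|_G\le T\cdot\mathrm{Leb}$ and $\mathrm{Leb}(G^c)\le\|\mu\|/T$. Let $\mu''$ and $\mu'$ be the parts of $\mu|_{G\times G}$ inside and outside $E^\star$. Put $K'=K[\mu']$ and $K''=K[\mu'']$. Both are real symmetric with operator norm at most $CT$, and $\|K''\|_1\le\delta(k)N$.

Lemma 10 applies to $\mu'$, and Lemma 11 to $\mu''$. Take $j$ from Lemma 10. Take $L$ large enough for that lemma and for

$$Tj^2\big(L^{-1/2}\log L\big)^{1/2}\le\epsilon.$$

Then take $\eta>0$ with $b\sqrt{T\eta}\le\epsilon$.

**Step 2: choice of $U$.** Choose symmetric compact sets $G_0\subset G^c$ and $G_1\subset G$ whose union omits at most $\eta$ of the measure $\nu+\mathrm{Leb}$. Choose an admissible $U\supset G_0$ whose closure misses $G_1$. This completes $\theta$, which the algorithm tries for all large $n$.

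By (3), $\|\Pi e_\omega-1_G(\omega)e_\omega\|\to0$ on $G_0\cup G_1$. So $\Delta=\Pi K\Pi-K'-K''$ satisfies, for large $n$,

$$\|\Delta\|_1\le2N\int\|\Pi e_\omega-1_G(\omega)e_\omega\|\,d\nu\le3\eta N.$$

Also $\operatorname{rank}(I-\Pi)\le N(\|\mu\|/T+2\eta)$.

**Step 3: the fit.** Put $V=\Pi(I+K)\Pi$ and $Z=\Pi YY^T\Pi-V$. The algorithm fits the matrix

$$\Pi(YY^T-I)\Pi=K'+(K''+\Delta+Z).$$

Comparing its solution $\hat B$ with the matrix $B^\star$ of Lemma 10 gives

$$\|\hat B-K'\|_F^2\le\epsilon N+1+4\sup_{B\in\mathcal F}|\langle B,K''+\Delta+Z\rangle|.$$

The term $K''$ contributes $o(N)$ by Lemma 11, and $\Delta$ contributes at most $3b\eta N\le3\epsilon N$ to the supremum. With $t=1+CT$ we have $V-tI\preceq\Delta$, so $\operatorname{tr}(V-tI)_+\le3\eta N$. By Lemma 13 and (4), the expected contribution of $Z$ is at most

$$CTj^2N\sqrt{(\log L)/L}+CbN\sqrt{T\eta}\le C\epsilon N.$$

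Let $B$ be the matrix obtained by sampling, and $c$ the resulting index. By (4),

$$E\|B-\hat B\|_F^2\le\frac{4j^2}m\max_z\|A_z\|_F^2\le\frac{Cj^3N}{\sqrt L}\le C\epsilon N.$$

Thus $E\|B-K'\|_1\le C\sqrt\epsilon N$, and $E\|\Pi(K-B)\Pi\|_1\le(\delta(k)+C\sqrt\epsilon)N$. Lemma 12 and (4) now give

$$E\,\mathrm{KL}(p_k\|p_c)\le\big(\delta(k)/2+C\sqrt\epsilon\big)N,\qquad-\log\pi(c)\le C\epsilon N.\tag{6}$$

**Step 4: proof of (a) and (b).** Some deterministic $c$ satisfies both bounds in (6). Since $q_\pi\ge\pi(c)p_c^{\otimes r}$ and $\epsilon$ is arbitrary, (a) follows.

For the random index $c$ we use the identity

$$\log\frac{p_k(Y)}{p_c(Y)}=\mathrm{KL}(p_k\|p_c)+\tfrac12\big\langle(I+K_c)^{-1}-(I+K)^{-1},\ YY^T-I-K\big\rangle.$$

Only the block of $(I+K_c)^{-1}$ on the range of $\Pi$ is random. So the last term has expectation $\frac12E\langle(I+K_c)^{-1},Z\rangle$. For our $\theta$ there are at most $\exp(CNL^{-1/2}\log L)$ such matrices, each of operator norm at most 1. Lemma 13 bounds the expectation by $C\epsilon N$. The selected $\hat c$ scores at least as well as $c$, so (6) gives (b).

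**Step 5: proof of (c).** Fix any index $c$. Put $\Omega=(I+K)^{-1}$ and $\Omega_c=(I+K_c)^{-1}$, and let $\bar\Omega\preceq I$ be their average. Define $X$ by

$$S_k-S_c=\Omega_c-\Omega=2\bar\Omega^{1/2}X\bar\Omega^{1/2}.$$

Then $\sqrt{p_kp_c}$ equals $\det(I-X^2)^{1/4}$ times the density of $\bar\Omega^{-1/2}\xi$, with $\xi$ standard normal. At $y=\bar\Omega^{-1/2}\xi$ we have $\|(S_c-S_k)y\|^2\le4\|X\xi\|^2$, and

$$Ee^{\|X\xi\|^2/4}=\det(I-X^2/2)^{-1/2}\le\det(I-X^2)^{-1/4}.$$

Likewise $\|S_c-S_k\|_F^2\le4\|X\|_F^2$ and $e^{\|X\|_F^2/4}\le\det(I-X^2)^{-1/4}$. So if $D_c$ denotes either of the two errors in (c),

$$E\sum_c\pi(c)\sqrt{p_c(Y)/p_k(Y)}\;e^{D_c/16}\le1.$$

Keep only the term $c=\hat c$ and apply Jensen's inequality. This gives

$$ED_{\hat c}\le8\,E\log\frac{p_k(Y)}{\pi(\hat c)^2p_{\hat c}(Y)},$$

and (c) follows from (b). ∎

## Appendix B: Proof of Th. 5

The off-diagonal spectral mass of $k_F$ is at most $4\,\mathrm{Leb}(D)=\delta$. The diagonal is a Lipschitz graph and carries no dust. Hence $\delta(k_F)\le\delta$.

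We shall draw $F$ at random so that, at infinitely many window sizes, the data have almost the entropy of a stationary process.

**Lemma 14.** *Let $Q$ be a cube made of $l^d$ cells. Put $T_Q=N\int_Qe_\omega e_\omega^*\,d\omega$ and $P_Q=\sum_{a\in Q}e_ae_a^*$. Then $\|T_Q-P_Q\|_1=o(l^d)$ as $l\to\infty$, uniformly in $n$.*

*Proof.* By (3), $N\int_Q\|(I-P_Q)e_\omega\|\,d\omega=o(l^d)$. So $\|T_Q-P_QT_QP_Q\|_1=o(l^d)$. Since $T_Q\preceq I$ and $\operatorname{tr}T_Q=\operatorname{tr}P_Q$, the matrix $P_Q-P_QT_QP_Q$ is positive semi-definite with trace $o(l^d)$. ∎

**Lemma 15.** *For $i\le M$, let $A_i=\sqrt s\,g_i+\varepsilon_i$ and $B_i=\sqrt s\,g_i+\varepsilon_i'$, where $s\le2$ and all the vectors on the right are independent and standard normal in $\mathbb R^h$. Let $B'$ be a uniformly random reordering of $(B_i)$. For each $\eta>0$ there is an integer $\kappa(\eta)$ such that the mutual information satisfies*

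$$I(A;B')\le\kappa(\eta)^h\log(M+1)+\eta Mh.$$

*Proof.* Scaling and adding noise reduces the claim to $s=2$. For a scalar pair, choose a quantization $\bar A$ of $A$ with finitely many values, say $\kappa$, such that $I(A;B\mid\bar A)=I(A;B)-I(\bar A;B)\le\eta$. Apply it to every coordinate. Then

$$I(A;B')\le I(\bar A;B')+I(A;B\mid\bar A).$$

The last term is at most $\eta Mh$. The conditional law of $B'$ given $\bar A$ depends only on the histogram of $\bar A_1,\dots,\bar A_M$. There are at most $(M+1)^{\kappa^h}$ histograms. ∎

**Step 1: the random map.** Divide $D$ into cubes of side $s_0=\delta/4$, the blocks of level 0. At level $l\ge1$, divide each block of level $l-1$ into cubes of side $t_l$, called *groups*. Divide each group into $M_l$ *blocks* of side $s_l=t_lM_l^{-1/d}$. Put $n_l=l/s_l$ and $h_l=2r_{n_l}l^d$, with $n_0=1$. We require

$$t_l\le\frac1{l\,n_{l-1}},\qquad\kappa(1/l)^{h_l}\log(M_l+1)\le\frac{M_l}l.\tag{7}$$

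To achieve this, choose $t_l$ first. As $M_l\to\infty$, the assumption $r_n=o(\log n)$ gives $h_l=o(\log M_l)$, so the second condition eventually holds.

Let $\sigma_l$ permute the blocks within each group by translations, uniformly and independently across groups and levels. Put $u_l=\sigma_l-\mathrm{id}$, $v=(1/4,0,\dots,0)$, and

$$F_l=v+\sigma_1\circ\dots\circ\sigma_l=\mathrm{id}+v+\sum_{i\le l}u_i.$$

The maps $F_l$ converge uniformly to a map $F$, and $n_l\sup|F-F_l|\le2n_lt_{l+1}\to0$.

**Step 2: a discrete model.** From now on $n=n_l$ and $l\to\infty$. The Gram matrix of $k_F$ is

$$K_F=2N\,\mathrm{Re}\int_D(e_\omega+e_{F(\omega)})(e_\omega+e_{F(\omega)})^*\,d\omega.$$

Define

$$K^\circ=2\,\mathrm{Re}\sum_{a\in D}(e_a+e_{F_l(a)})(e_a+e_{F_l(a)})^*.$$

By (3), replacing $F$ by $F_l$ costs $o(N)$ in trace norm. On each block $Q$ of level $l$, the map $F_l$ is a translation, so $e_{F_l(\omega)}=W_Qe_\omega$ for a fixed unitary $W_Q$. Applying Lemma 14 to every block gives

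$$\|K_F-K^\circ\|_1=o(N),\quad\text{uniformly in }F.\tag{8}$$

The vectors $\sqrt2\,\mathrm{Re}\,e_a$ and $\sqrt2\,\mathrm{Im}\,e_a$, for $a\in D\cup(D+v)$, form an orthonormal system of size $\delta N$. Under $K^\circ$, the coordinates for $a\in D$ are independent standard normals, and those at $F_l(a)$ repeat them. So the only nonzero eigenvalue of $K^\circ$ is 2, with multiplicity $\delta N/2$. By (8),

$$\log\det(I+K_F)=\frac{\delta N}2\log3+o(N),\qquad\operatorname{tr}S_{k_F}=\frac{\delta N}3+o(N).\tag{9}$$

**Step 3: information.** Given $F$, let $f$ and $f^\circ$ each consist of $r$ independent draws, with covariances $K_F$ and $K^\circ$ respectively. With $F$ random, put $J(s)=I(f;\sqrt sf+\varepsilon)$, and define $J^\circ(s)$ in the same way.

The entropy of $\sqrt sf^\circ+\varepsilon$ is at most the sum of the entropies of its coordinates, and at least its conditional entropy given $F_{l-1}$. Given $F_{l-1}$, the groups are independent. Each group and its image follow the model of Lemma 15 with $M=M_l$ and $h=h_l$. By (7), the two entropy bounds differ by $o(rN)$. Hence

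$$\frac{J^\circ(s)}{rN}\to\frac\delta2\log(1+s),\qquad s\le2.\tag{10}$$

The Powers–Størmer (1970) inequality $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$, together with (8), gives a coupling with $E\|f-f^\circ\|^2=o(rN)$. For $0<\tau<1$, write

$$\sqrt{s(1-\tau)}\,f^\circ+\varepsilon=\sqrt{1-\tau}\,\big(\sqrt sf+\varepsilon_1\big)+\big(\sqrt{s(1-\tau)}\,(f^\circ-f)+\sqrt\tau\,\varepsilon_2\big),$$

with independent standard noises $\varepsilon_1,\varepsilon_2$. Data processing and the Gaussian capacity bound give

$$J^\circ(s(1-\tau))\le J(s)+\frac s{2\tau}E\|f-f^\circ\|^2.$$

The same holds with $J$ and $J^\circ$ exchanged. So $J$ also satisfies (10) for $s<2$.

**Step 4: proof of (a) and (b).** For any density $q$, (9) and (10) give

$$E_FR_n(k_F,q)\ge\frac{I(F;Y)}{rN}=\frac{J(1)}{rN}-\frac{E_F\log\det(I+K_F)}{2N}\to\frac\delta4\log\frac43.$$

Replace $q$ by its average with the standard normal density. This increases the regret by at most $(\log2)/N$, and makes it bounded uniformly in $F$ and $n$. The reverse Fatou lemma gives $E_F\limsup_lR_{n_l}\ge\frac\delta4\log\frac43$. So a single $F$ satisfies (a).

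For (b), take $r=1$. The function $J$ is concave, and $2J'(1)=E\|f-E[f\mid Y]\|^2$ (Guo et al., 2005). Derivatives of concave functions converge wherever the limit is differentiable. So this Bayes risk is $\delta N/2+o(N)$. By (9), the risk with $F$ known is $\delta N/3+o(N)$. Every estimator therefore has average excess risk at least $\delta N/6-o(N)$.

Project $\hat f$ onto the ball of radius $\|Y\|$, which contains $S_{k_F}Y$. This can only reduce the excess risk, and bounds it by $CN$. The reverse Fatou lemma again gives a single $F$.

**Step 5: proof of (c).** When $r=1$, the second condition in (7) does not involve $t_l$. Choose $M_l$ first, which fixes the ratio $t_l/s_l$. Since $\varpi(t)/t\to\infty$, we can then choose $t_l$ so small that, in addition,

$$2t_l\le2^{-l}\varpi(2^{-l}s_l).$$

Let $D_l$ be the set of points at distance at least $2^{-l}s_l$ from the boundary of their block of level $l$. For $\omega,\omega'\in D_l$,

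$$|u_l(\omega)-u_l(\omega')|\le2^{-l}\varpi(|\omega-\omega'|).$$

Indeed, the left side vanishes within a block and never exceeds $2t_l$, while points of $D_l$ in different blocks are at least $2^{-l}s_l$ apart.

So $F$ has modulus $t+\varpi(t)$ on $Q\cap\bigcap_{l>l_0}D_l$, for every $l_0$ and every block $Q$ of level $l_0$. Since $\mathrm{Leb}(D\setminus D_l)\le C2^{-l}$, the Borel–Cantelli lemma shows that these sets cover almost all of $D$. ∎

## Appendix C: Proofs of Prop. 6 and Prop. 8

**Proposition 6.** Fix an integer $M$. Draw $MN$ independent points from $|\mu|/\|\mu\|$, and attach to each the coefficient $\|\mu\|\,d\mu/d|\mu|$. Averaging the corresponding multiples of $Ne_{\omega_1}e_{\omega_2}^*$ gives an unbiased estimate of $K$, with mean squared Frobenius error at most $\|\mu\|^2N/M$.

Fix a draw that achieves this bound. Round its frequencies to precision $n^{-2}$ and its coefficients to precision $1/n$, and take the real symmetric part $B$. By (3),

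$$\|K-B\|_1\le N\|\mu\|/\sqrt M+o(N).$$

The matrix $B$ has a prefix-free description of $O(MN\log n)$ bits. Give the periodic kernel with Gram matrix $B_+$ a prior weight proportional to $2^{-\text{length}}$. Lemma 12 with $\Pi=I$ gives

$$R_n\le\frac{\|\mu\|}{2\sqrt M}+O\Big(\frac{M\log n}{r_n}\Big)+o(1).$$

Let $n\to\infty$ and then $M\to\infty$. ∎

**Proposition 8.** Choose $T$, $G$ and $U$ as in Steps 1 and 2 of Appendix A, with $\eta=\epsilon/T$. Let $E^\star$ now be a countable union of off-diagonal critical sets with mass $\chi(k)$. Split $\mu|_{G\times G}$ into three parts.

The part on $E^\star$ contributes at most $\chi(k)N$ in trace norm.

The remaining off-diagonal part vanishes on every set of finite $\mathcal H^d$ measure. The density argument in Case 1 of Lemma 10 gives $\mathcal E_n\to0$, so this part contributes $o(N)$.

The diagonal part has a bounded, real, even density $g$. Approximate $g$ to within $\epsilon$ in $L^1$ by an even step function $g_0$ with rational values on a dyadic grid. Put $B=\sum_ag_0(a)e_ae_a^*$. By Lemma 14, $B$ differs from the matrix of the diagonal part by at most $\epsilon N+o(N)$ in trace norm.

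For $K_c=(\Pi B\Pi)_++T(I-\Pi)$, Lemma 12 now gives $\mathrm{KL}(p_k\|p_c)\le(\chi(k)/2+C\epsilon)N$ for large $n$. This matrix has the form $\sum_aw_ae_ae_a^*$ with $w_a=w_{-a}\ge0$. It is therefore the Gram matrix of the stationary kernel $N^{-1}\sum_aw_a\cos2\pi a^T(x-y)$.

That kernel is indexed by $n$ and by $(T,U,g_0)$, which ranges over a countable set and does not depend on $n$. A single prior gives each such kernel weight at least a constant, depending on $(T,U,g_0)$, times $n^{-2}$. Its regret has limit superior at most $\chi(k)/2+C\epsilon$ for every $\epsilon$. ∎
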